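# The Price of One-Shot Recourse: Rigidity of the Newton Step and the Limits of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot recourse advises a rejected user to take a single Newton step on the classifier's score. Many scores give the same decisions, so one may hope to train a score whose step always ends on the decision boundary. We determine how close any continuously differentiable score can come. Let $\mu$ be the infimal slope of the distance to the favorable set, and put $\Delta=1-\mu$. For every classifier, in every dimension, the best relative error that a score can guarantee to all users lies between $c\Delta/\log(e/\Delta)$ and $4\Delta$, and both orders occur. When the rejected set is convex we find the exact optimum: valid recourse costs an overshoot factor of $(1+1/\mu)/2$. This equals $(1+\sqrt k)/2$ when any one of $k$ orthogonal criteria suffices for acceptance. The general lower bound comes from a dimension-free rigidity theorem for Newton's method, which assumes nothing about curvature or about the boundary. If every step ends near the first crossing of its own ray, then the score is locally close to a multiple of the distance function and the favorable set is nearly convex. Only affine scores are exact from both sides.

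## 1 Introduction

A person rejected by a classifier wants to know what change would lead to acceptance. The cheapest answer to compute linearizes the score $f$ at the person's features $x$ and recommends

$$T(x)=x-\frac{f(x)\,\nabla f(x)}{|\nabla f(x)|^2}.$$

This is one Newton step, and also one iteration of DeepFool (Moosavi-Dezfooli et al., 2016). It may stop before the boundary and leave the person rejected, or it may demand more change than necessary.

Yueksel (2026) shows that the sign of the curvature along the step decides between these outcomes to leading order. That paper also proves that no first-order rule avoids both when an adversary chooses the score. In practice the designer chooses the score, and the paper accordingly trains with a curvature penalty. Validity rises to 99–100%, with 4–22 times the overshoot of symmetric penalties, and two attempts at a better trade-off fail. Whether another objective or model family could succeed is left open.

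We answer this question for guarantees that cover every user. We fix the decisions and optimize over all $C^1$ scores that produce them, so the lower bounds apply to every smooth architecture, loss and penalty. There are three results. (i) An accurate step forces the score to be nearly a distance function, and the favorable set to be nearly convex (Theorem 3.1). (ii) One geometric quantity determines the best achievable error for every classifier, up to a logarithm that cannot be removed (Theorem 4.1). (iii) For convex rejected sets, the least overshoot compatible with validity has a closed form (Theorem 5.1). Proofs are in supplement S1.

**Related work.** *Root finding.* For convex functions, $T$ is known as the subgradient projector. It is the nearest-point map when $|f|$ is the distance to a convex set, and taking powers of $|f|$ rescales the step (Bauschke et al., 2015). Corollary 3.2 is a converse of the first fact with no convexity assumed. Known barriers for root finding, including the Kung–Traub bound recently proved by Colbrook (2026), exhibit a hard function for each method. We show that *every* function with a given sign pattern is hard.

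*Recourse.* Fokkema et al. (2023) prove that continuity and recourse can be incompatible. Our barrier has a different cause, since it persists on classifiers that admit a Lipschitz rule with zero overshoot (Section 5). Bartlett et al. (2021) deduce the success of one gradient step on random networks from their near-linearity. Corollary 3.2 gives an implication in the opposite direction.

*Geometry.* A closed set in $\mathbb R^d$ has unique nearest points if and only if it is convex (the Bunt–Motzkin theorem; see Vlasov, 1973). Our hypothesis does not ask the step to find a nearest point. The slope $\mu$ comes from geometric inference (Chazal et al., 2009), and its relation to convexity defects is studied by Attali et al. (2013). For polyhedral cones it is the condition measure of Goffin (1980). The proofs use the deformation method of Ambrosetti and Rabinowitz (1973), with cones as test functions in the spirit of Crandall et al. (2001). The form of Theorem 3.1 is modeled on the rigidity theorem of John (1961) for near-isometries.

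## 2 Scores for a Fixed Classifier

A classifier is a nonempty closed favorable set $A\subsetneq\mathbb R^d$, with rejected set $\Omega=\mathbb R^d\setminus A$. A *score* for $A$ is a continuous function $f$ with $\{f\ge0\}=A$ that is $C^1$ on $\Omega$.

We use the three distances of Yueksel (2026). For $x\in\Omega$ with $\nabla f(x)\ne0$, put $\hat g=\nabla f(x)/|\nabla f(x)|$ and

$$d_p=\frac{|f(x)|}{|\nabla f(x)|},\qquad d_{\rm ray}=\inf\{t>0:x+t\hat g\in A\},\qquad d_\star=\operatorname{dist}(x,A).$$

Thus $T(x)=x+d_p\hat g$. Replacing $f$ by $-|f|^{1/\alpha}$ on $\Omega$ multiplies $d_p$ by $\alpha$. Optimizing over scores therefore includes inflating the step by a constant factor.

The *relative error* is the larger of the overshoot and the distance still to be covered, divided by the step length:

$$e_f(x)=\min\left\{1,\ \frac{\max\{[d_p-d_{\rm ray}]_+,\ d_\star(T(x))\}}{d_p}\right\}.$$

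We set $e_f(x)=1$ if $\nabla f(x)=0$. Since $e_f\le|d_{\rm ray}-d_p|/d_p$, lower bounds on $e_f$ also bound the gap along the ray. A score is *exact* if $e_f\equiv0$, that is, if $d_p=d_{\rm ray}$ for every rejected user.

Two quantities measure what training can achieve:

$$\varepsilon^*(A)=\inf_f\,\sup_{x\in\Omega}e_f(x),$$

$$\alpha^*(A)=\inf\{\alpha:\text{some score has }\nabla f\ne0\text{ and }d_{\rm ray}\le d_p\le\alpha\,d_{\rm ray}\text{ on }\Omega\}.$$

Let $P(y)$ be the set of points of $A$ nearest to $y\in\Omega$, and define

$$\mu(y)=\frac{\operatorname{dist}(y,\operatorname{conv}P(y))}{d_\star(y)},\qquad \mu=\inf_{y\in\Omega}\mu(y),\qquad\Delta=1-\mu.$$

The number $\mu(y)$ is the steepest rate at which $d_\star$ increases from $y$. If the user has exactly two cheapest options, at an angle $2\gamma$, then $\mu(y)=\cos\gamma$. By the Bunt–Motzkin theorem, $\Delta=0$ exactly when $A$ is convex. In the statements below, $c$ and $C$ are positive universal constants.

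## 3 Rigidity of the One-Shot Step

**Theorem 3.1 (local rigidity).** *Let $0<\varepsilon\le1/24$ and $y\in\Omega$. Suppose that $e_f\le\varepsilon$ for all rejected users within distance $d_\star(y)/\varepsilon$ of $y$. Then the following hold with $\theta=C\varepsilon\log(1/\varepsilon)$.*

*(i) Whenever $|x-y|\le d_\star(y)/2$,*

$$e^{-\theta}\le\frac{|f(x)|/d_\star(x)}{|f(y)|/d_\star(y)}\le e^{\theta}.$$

*(ii) Some $x$ with $|x-y|=d_\star(y)/2$ has $d_\star(x)\ge(\tfrac32-\theta)\,d_\star(y)$. Moreover, $\mu(y)\ge1-\theta$.*

*(iii) For $a\in P(y)$ and $x_s=a+s(y-a)$,*

$$\int_{1/2}^1\min\left\{1,\frac{|T(x_s)-a|^2}{d_\star(x_s)^2}\right\}ds\le\theta.$$

The hypothesis holds if each step has nearly the right length for the direction that it happens to take. Part (iii) shows that the direction must then be right as well: most users on the segment are sent close to their globally cheapest counterfactual. Part (ii) constrains the decisions alone. Its first inequality is stable under changes of $A$ that are small compared with $d_\star(y)$, so slightly rounding the boundary does not evade it.

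**Corollary 3.2 (exact and two-sided scores).**

*(i) A score is exact if and only if $A$ is convex and $|f|$ is a constant multiple of $d_\star$ on each component of $\Omega$.*

*(ii) Let $f\in C^1(\mathbb R^d)$ take both signs. If $f$ and $-f$ are both exact, then $f$ is affine.*

*(iii) Suppose instead that $f$ and $-f$ both have error at most $\varepsilon\in(0,1/24]$ at all their rejected points. Let $o\in\partial\{f<0\}\cap\partial\{f>0\}$ and $s>0$. Then the zeros of $f$ in $B(o,s)$ lie within $Cs\sqrt{\varepsilon\log(1/\varepsilon)}$ of a hyperplane.*

One DeepFool step can thus be accurate from both sides only if the decision boundary is nearly flat at every scale. For analytic scores, which include Softplus networks, exactness on a set of positive measure is already rigid.

**Proposition 3.3 (analytic scores).** *If $f$ is real-analytic on $\mathbb R^d$ and not affine, then the rejected users with $f(T(x))=0$ form a Lebesgue null set.*

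## 4 The Training Barrier

**Theorem 4.1 (best achievable error).** *For every classifier in every dimension,*

$$\frac{c\,\Delta}{\log(e/\Delta)}\le\varepsilon^*(A)\le4\Delta,$$

*where the left side is $0$ if $\Delta=0$. Both orders occur:*

*(a) If $\Omega$ is convex, then $\varepsilon^*(A)\ge c\Delta$.*

*(b) There are planar classifiers with arbitrarily small $\Delta>0$ and $\varepsilon^*(A)\le\alpha^*(A)-1\le C\Delta/\log(e/\Delta)$.*

Training can therefore drive the worst error to zero if and only if the favorable set is convex. Suppose that one user has two cheapest routes to acceptance, at a small angle $\gamma$. Then every score errs for someone by at least $c\gamma^2/\log(1/\gamma)$. The upper bound is attained by smoothing the distance function. In (b), a better score spreads the error over logarithmically many length scales.

## 5 The Exact Price for Convex Rejected Sets

Convex scores never undershoot, which makes them the natural target of a curvature penalty. Their rejected sets are convex, and they describe classifiers that accept a user who meets any one of a family of linear criteria.

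Let $\Omega$ be convex. Choose affine functions $\ell_i(x)=\langle n_i,x\rangle-b_i$, with $|n_i|=1$, that are positive on $\Omega$ and such that each boundary point is a zero of one of them. One may take all supporting half-spaces or, for a polyhedron, its defining inequalities.

**Theorem 5.1 (exact price).** *If $\Omega$ is convex, then $\mu=\operatorname{dist}(0,\operatorname{conv}\{n_i\})$ and*

$$\alpha^*(A)=\frac12\left(1+\frac1\mu\right),$$

*which is infinite when $\mu=0$.*

The lower bound covers all scores, convex or not. The optimum is approached by smoothing the distance to the boundary measured along one fixed direction, that of largest margin against the $n_i$. Table 1 gives examples.

**Table 1.** The least overshoot factor compatible with validity for all users.

| The user is accepted if | $\mu$ | $\alpha^*$ |
|---|---|---|
| either of two features reaches its threshold | $1/\sqrt2$ | $(1+\sqrt2)/2\approx1.207$ |
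| any of $k$ features reaches its threshold | $1/\sqrt k$ | $(1+\sqrt k)/2$ |
| $x_1\le\max(x_2,\dots,x_K)$ | $\sqrt{K/(2K-2)}$ | $\big(1+\sqrt{2-2/K}\big)/2$ |
| $x_1^2\ge x_2$ | $0$ | $\infty$ |

This price is specific to the Newton step. When $\mu>0$, moving every user to the boundary along the fixed direction is a Lipschitz rule with no overshoot. The last row also shows the value of one extra query. No score for that classifier has a bounded overshoot factor. Yet $x_1^2-x_2$ is quadratic along every ray, so the forward-probe rule of Yueksel (2026) finds the crossing exactly.

## 6 Discussion

For a guarantee that covers all users, the trade-off between validity and overshoot is set by the decisions. A designer who needs an error below the lower bound of Theorem 4.1 must change the favorable set, give up the continuity of the gradient, or use a different rule.

**Limitations.** Apart from Proposition 3.3, the lower bounds concern the worst-served user and do not say how many users are affected. Some such restriction is necessary: $-d_\star$ gives exact steps almost everywhere for every $A$, although its recommendations jump where it is not differentiable. The general upper bound $4\Delta$ places the endpoint near $A$ and need not place it inside. The constructions for Theorems 4.1(b) and 5.1 do hit $A$. We make no claim about the cost of computing or learning these scores.

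## 7 Conclusion

One Newton step can be accurate for everyone only if the score is close to a distance function and the favorable set is close to convex. The slope of the distance function determines the best error up to a necessary logarithm, and it determines the price of validity exactly when the rejected set is convex. Sharp population versions, and the corresponding limits for rules with one additional query, remain open.

# Supplementary Material

## S1. Proofs and Derivations

### Notation

Write $\rho=\operatorname{dist}(\cdot,A)$ and $F=\max(-f,0)$. For a power $G=F^\beta$ with $\beta>0$, put $p=\nabla\log G$ on $\Omega$. The Newton map of $G$ is

$$N(x)=x-\frac{p}{|p|^2}=x+\frac{d_p}{\beta}\hat g,\qquad |x-N(x)|=\frac1{|p|}.$$

**Lemma S1.1 (distance function).**

*(a) If $y\in\Omega$ and $b\in\operatorname{conv}P(y)$, then $\rho(z)^2\le|z-b|^2+\rho(y)^2-|y-b|^2$ for all $z$.*

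*(b) For $b\in\overline\Omega$ and $R>0$, some $z$ with $|z-b|\le R$ has $\rho(z)\ge\rho(b)+\mu R$.*

*Proof.* (a) The function $a\mapsto|z-a|^2-|y-a|^2$ is affine, and on $P(y)$ it is at least $\rho(z)^2-\rho(y)^2$.

(b) We may assume $\mu>0$ and, by continuity, $b\in\Omega$. For $0<\mu'<\mu$, let $z$ maximize $\rho(z)-\mu'|z-b|$ over $|z-b|\le R$. Then $\rho(z)\ge\rho(b)>0$. The derivative of $\rho$ at $z$ in a unit direction $w$ is $\min_{a\in P(z)}\langle w,z-a\rangle/\rho(z)$. It equals $\mu(z)>\mu'$ when $w$ points to $z$ from the nearest point of $\operatorname{conv}P(z)$. Hence $|z-b|=R$ and $\rho(z)\ge\rho(b)+\mu'R$. Let $\mu'\to\mu$. $\square$

**Lemma S1.2 (smoothing).** *Let $g>0$ be locally Lipschitz on $\Omega$, let $\mathcal U$ be a cover of $\Omega$ by open subsets, and let $\delta>0$. There is $F\in C^\infty(\Omega)$ with $|F/g-1|\le\delta$ and the following property. Each $x$ lies in some $U\in\mathcal U$ such that $\nabla F(x)$ is within $\delta$ of the closed convex hull of the gradients of $g$ on $U$.*

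*Proof.* Take a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ with compact supports. Let $g_j$ be a mollification of $g$ at a radius $r_j$ so small that, for $x\in\operatorname{supp}\chi_j$, the ball $B(x,r_j)$ lies in a member of $\mathcal U$ and

$$|g_j-g|\,(1/g+|\nabla\chi_j|)\le2^{-j}\delta.$$

Put $F=\sum_j\chi_jg_j$. Then $\nabla F=\sum_j\chi_j\nabla g_j+\sum_j(g_j-g)\nabla\chi_j$. The second sum has norm at most $\delta$. The first is a weighted average of $\nabla g$ over the largest of the finitely many balls involved. $\square$

### Proof of Theorem 3.1

*Outline.* A user is a critical point of $G/(|\cdot-y|+r)$ only if their step passes through $y$ and ends at distance $r$ beyond it. For $r<\rho(y)$ such a step ends well inside $\Omega$, so accuracy forces the user to be far away. The mountain-pass level of this ratio therefore depends only weakly on $(y,r)$. Taking $r$ close to $\rho(y)$ bounds the level above by about $G(y)/\rho(y)$. Moving $y$ close to the boundary bounds it below by about the same number.

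Let $W$ be an open set with $e_f\le\varepsilon$ on $\Omega\cap W$. Put $\eta=4\varepsilon\le1/6$ and $G=F^{1/(1-2\varepsilon)}$. On $\Omega\cap W$ we have $p\ne0$ and

$$[x,N(x)]\subset\Omega,\qquad \rho(N(x))\le\frac{\eta}{|p(x)|},\qquad |p(x)|\le\frac{1+\eta}{\rho(x)}.\tag{S1.3}$$

The first holds because $d_{\rm ray}\ge(1-\varepsilon)d_p$. The second holds because $\rho(N(x))\le3\varepsilon d_p$ and $1/|p|=(1-2\varepsilon)d_p$. The third follows from the second by the triangle inequality.

Call $y\in\Omega$ *admissible* if $\overline B(y,\rho(y)/\eta)\subset W$. Admissible points form an open set. If $y$ is admissible and $a\in P(y)$, then every point of $(a,y]$ is admissible. A *route* from $y$ is a connected subset of $\Omega\cap W$ that contains $y$ and lies in no compact subset of $W$.

**Lemma S1.4 (escape).** *For $y\in\Omega\cap W$ and $a\in A$, there is a route from $y$ on which*

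$$G(x)\ge G(y)\max\{1,\ |x-a|/|y-a|\}.$$

*Proof.* Let $q=\nabla\log|x-a|=(x-a)/|x-a|^2$. If $p=sq$ with $0<s\le1$, then $N(x)=x-(x-a)/s$. This puts $a$ on $[x,N(x)]$, contrary to (S1.3). The segment from $p$ to $p-q$ therefore avoids $0$, so some vector has positive inner product with both. A partition of unity gives a smooth field $V$ on $\Omega\cap W$ with $\langle V,p\rangle>0$ and $\langle V,p-q\rangle>0$.

Both $G$ and $G/|x-a|$ increase along the forward trajectory of $V$ from $y$. Suppose that it stayed in a compact set $K\subset W$. It would then stay in the compact set $K\cap\{G\ge G(y)\}\subset\Omega\cap W$ and exist for all time. Along it $\log G$ would grow at a rate bounded below, which is impossible. So the trajectory is a route. $\square$

For admissible $y$ and $0<r<\rho(y)/(1+\eta)$, define

$$h_{y,r}(x)=\log\frac{G(x)}{|x-y|+r},\qquad \Lambda(y,r)=\sup_{U\text{ a route from }y}\ \inf_{x\in U}h_{y,r}(x).$$

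By Lemma S1.4, $\Lambda(y,r)>-\infty$. Since $|p(y)|<1/r$, the function $h_{y,r}$ has a strict local maximum at $y$. Every route meets all small spheres about $y$, so

$$\Lambda(y,r)<h_{y,r}(y)=\log\frac{G(y)}r.\tag{S1.5}$$

**Lemma S1.6 (slow variation).** *Along any Lipschitz path in its domain, $\Lambda$ changes by at most*

$$\int\frac{\eta}{\rho(y)-r}\,\big(|dy|+|dr|\big).$$

*Proof.* Fix $(y,r)$, and write $\phi(x)=|x-y|+r$, $h=h_{y,r}$ and $\Lambda_0=\Lambda(y,r)$. For $(y',r')$ with $\delta=|y-y'|+|r-r'|$ we have

$$h_{y',r'}\ge h-\delta/\phi.\tag{S1.7}$$

For small $\delta$, adding $[y,y']$ to a route from $y$ gives a route from $y'$. On this segment $h\ge h(y)-O(\delta)$, locally uniformly in $(y,r)$. Since $\phi\ge r$, and the two pairs can be exchanged, $\Lambda$ is locally Lipschitz. It remains to improve the constant.

*Critical points are far away.* Suppose that $\nabla h(x)=0$ at some $x\in\Omega\cap W$ with $x\ne y$. Then $p=w/\phi$, where $w=(x-y)/|x-y|$, and so $N(x)=y-rw$. Hence $\rho(N(x))\ge\rho(y)-r$, and (S1.3) gives

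$$\phi(x)\ge(\rho(y)-r)/\eta.$$

*Deformation.* Fix $0<R<(\rho(y)-r)/\eta$, and let $Z=\{x:\phi(x)\le R,\ G(x)=e^{\Lambda_0}\phi(x)\}$. This is a compact subset of $\Omega\cap W$. It avoids $y$ by (S1.5), and it contains no critical point of $h$.

Mollify $\nabla h$ near $Z$ and cut it off. This gives a smooth field $V$, compactly supported in $(\Omega\cap W)\setminus\{y\}$, with $\langle V,\nabla h\rangle\ge0$ everywhere and $\langle V,\nabla h\rangle>0$ on $Z$. Its time-one map $\Psi$ sends routes from $y$ to routes from $y$, and $h\circ\Psi\ge h$.

There is $\tau>0$ such that

$$h(x)\ge\Lambda_0-\tau\ \text{ and }\ \phi(\Psi x)\le R\quad\Longrightarrow\quad h(\Psi x)\ge\Lambda_0+\tau.\tag{S1.8}$$

Otherwise, take counterexamples $x_j$ with $\tau=1/j$. Then $h(\Psi x_j)\to\Lambda_0$, so a subsequence of $\Psi x_j$ converges to some $z\in Z$, and $h(\Psi^{-1}z)\ge\Lambda_0=h(z)$. This contradicts the strict increase of $h$ along the flow at $z$.

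*Comparison.* For $0<\sigma\le\tau$, take a route $U$ from $y$ on which $h\ge\Lambda_0-\sigma$. Consider the route $\Psi(U)\cup[y,y']$ from $y'$, with $\delta$ small independently of $\sigma$.

- On $[y,y']$ we have $h_{y',r'}\ge\Lambda_0$, by (S1.5) and (S1.7).
- On $\Psi(U)\cap\{\phi\le R\}$ we have $h_{y',r'}\ge\Lambda_0$, by (S1.7) and (S1.8).
- On the rest we have $h_{y',r'}\ge\Lambda_0-\sigma-\delta/R$, by (S1.7).

Letting $\sigma\to0$ gives $\Lambda(y',r')\ge\Lambda_0-\delta/R$ for all small $\delta$. Let $R$ increase to $(\rho(y)-r)/\eta$, and integrate along the path in both directions. $\square$

**Lemma S1.9 (the level is the slope).** *Put $k(y)=\Lambda(y,\rho(y)/2)$. Along paths of admissible points, $k$ changes by at most $3\eta\int|dy|/\rho$. At every admissible point,*

$$\left|k(y)-\log\frac{G(y)}{\rho(y)}\right|\le4\eta\log\frac1\eta.$$

*Proof.* The first claim follows from Lemma S1.6, because $\rho$ is 1-Lipschitz. For the second, write $\rho_0=\rho(y)$ and $L_0=\log(G(y)/\rho_0)$. Lemma S1.6 gives

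$$\big|k(y)-\Lambda(y,(1-\eta)\rho_0)\big|\le\eta\log(1/\eta).\tag{S1.10}$$

With (S1.5), this yields $k(y)\le L_0+\eta\log(1/\eta)-\log(1-\eta)$, which proves the upper bound.

For the lower bound, take $a\in P(y)$ and put $x_s=a+s(y-a)$, so that $\rho(x_s)=s\rho_0$. Let $z=x_\eta$ and $r=\eta\rho_0/2$. Form a route from $z$ by joining $[z,y]$ to the route of Lemma S1.4.

On the segment, (S1.3) gives $G(x_s)\ge s^{1+\eta}G(y)$, while $|x_s-z|+r\le s\rho_0$. Hence $h_{z,r}\ge L_0-\eta\log(1/\eta)$ there. On the rest of the route,

$$|x-z|+r\le|x-a|+\tfrac32\eta\rho_0\le\big(1+\tfrac32\eta\big)\max\{\rho_0,|x-a|\},$$

so $h_{z,r}\ge L_0-\frac32\eta\ge L_0-\eta\log(1/\eta)$. Thus $k(z)\ge L_0-\eta\log(1/\eta)$. The first claim gives $k(y)\ge k(z)-3\eta\log(1/\eta)$. $\square$

*Completion of the proof.* Rescale so that $\rho(y)=1$, and take $W=B(y,1/\varepsilon)$. All points of $\overline B(y,1/2)$ are then admissible. Write $\theta_0=\varepsilon\log(1/\varepsilon)$.

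(i) By Lemma S1.9, $\log(G/\rho)$ varies by $O(\theta_0)$ on $\overline B(y,1/2)$. The same holds for

$$\log(F/\rho)=(1-2\varepsilon)\log(G/\rho)-2\varepsilon\log\rho.$$

(ii) Every route from $y$ meets the sphere $|x-y|=1/2$. By compactness, some $x$ on this sphere has $h_{y,1-\eta}(x)\ge\Lambda(y,1-\eta)$. By (S1.10),

$$\log G(x)\ge k(y)+\log\tfrac32-O(\theta_0).$$

Lemma S1.9 gives $\log G(x)\le k(y)+\log\rho(x)+O(\theta_0)$. Hence $\rho(x)\ge\frac32-O(\theta_0)$. Now apply Lemma S1.1(a), choosing $b$ with $|y-b|=\mu(y)$:

$$\rho(x)^2\le\big(\tfrac12+\mu(y)\big)^2+1-\mu(y)^2=\tfrac54+\mu(y).$$

Therefore $\mu(y)\ge1-O(\theta_0)$.

(iii) Put $n=y-a$ and $v_s=s\nabla\log F(x_s)$. Since $\rho\le(1+\varepsilon)d_p$, we have $|v_s|\le1+\varepsilon$. By (i),

$$\int_{1/2}^1\langle v_s,n\rangle\frac{ds}s=\log\frac{F(y)}{F(x_{1/2})}\ge\log2-O(\theta_0).$$

Expanding the square gives $\int_{1/2}^1|v_s-n|^2\,ds/s=O(\theta_0)$. Finally,

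$$\frac{|T(x_s)-a|}s=\left|n-\frac{v_s}{|v_s|^2}\right|=\frac{|v_s-n|}{|v_s|},$$

which is at most $2|v_s-n|$ when $|v_s-n|\le1/2$. The integrand in (iii) is therefore always at most $4|v_s-n|^2$. $\square$

### Proof of Corollary 3.2

(i) For an exact score,.let $\varepsilon\to0$ in Theorem 3.1. Then $F/\rho$ is locally constant and $\mu=1$, so $A$ is convex. Conversely, the distance to a closed convex set is $C^1$ on the complement, and its Newton step ends at the nearest point.

(ii) By (i), the sets $\{f\ge0\}$ and $\{f\le0\}$ are proper closed convex sets. Each lies in a half-space, and these half-spaces cover $\mathbb R^d$, so they have opposite normals. Each set contains the complement of the other half-space, so by convexity it is itself a half-space. By (i), $f$ is then a piecewise affine function of one coordinate. Being $C^1$, it is affine.

(iii) Take $o=0$ and $s=1$. We may assume $\theta\le1/2$. Put $R=\theta^{-1/2}$. Theorem 3.1(ii) and Lemma S1.1(b) give points $z_\pm$ with

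$$|z_\pm|\le R,\qquad B(z_\pm,(1-\theta)R)\subset\{\pm f>0\}.$$

The two balls are disjoint, so $|z_++z_-|^2\le4R^2-4(1-\theta)^2R^2\le8$. A zero $w$ with $|w|\le1$ lies in neither ball, which gives $\langle w,z_\pm\rangle\le3/2$. Hence $|\langle w,z_+\rangle|\le3/2+\sqrt8$. Since $|z_+|\ge R/2$, the point $w$ lies within $O(\sqrt\theta)$ of $z_+^\perp$. $\square$

### Proof of Proposition 3.3

Suppose that the set has positive measure. By analyticity, $f\circ T=0$ on a nonempty open subset of $\{f<0,\ \nabla f\ne0\}$. Shrink this subset so that $T$ is a submersion, with connected fibers, onto a connected manifold $\Sigma$. We have $\dim\Sigma<d$, because $f$ vanishes on no open set.

Take $G=F$, so that $p=(x-T)/|x-T|^2$. The function

$$S=\log|\nabla f|=\log F-\log|x-T(x)|$$

satisfies $dS=\langle p,dT\rangle$. Thus $S=\omega\circ T$ for a function $\omega$ on $\Sigma$. On the fiber over $y\in\Sigma$,

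$$\frac{x-y}{|x-y|^2}\in\nabla\omega(y)+(T_y\Sigma)^\perp,\qquad f(x)^2=e^{2\omega(y)}|x-y|^2.$$

Suppose that $\nabla\omega(y)\ne0$. Inversion carries this affine space to a sphere through $y$ of the same dimension as the fiber. The fiber is open in that sphere, so the second identity extends to all of it. On a circle through $y$ in the sphere, the identity reads $f(\vartheta)^2=C'\sin^2(\vartheta/2)$ with $C'>0$. This has no analytic $2\pi$-periodic solution.

So $\omega$ is constant, and by analyticity $|\nabla f|$ equals a constant $m>0$ on $\mathbb R^d$. Then $\nabla^2f\,\nabla f=0$, so $f(tw)=f(0)+mt$ for all real $t$, where $w=\nabla f(0)/m$. Letting $t\to\pm\infty$ in $|f(x)-f(tw)|\le m|x-tw|$ gives $f(x)=f(0)+m\langle w,x\rangle$, a contradiction. $\square$

### Proof of Theorem 5.1

*Outline.* Validity allows $F$ to grow at most linearly. A function whose Newton step never passes the boundary must grow with exponent at least $(1+1/\mu)/2$. Applying the second fact to $F^\alpha$ gives the lower bound.

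*The value of $\mu$.* Let $y\in\Omega$ and $a\in P(y)$, and choose $i$ with $\ell_i(a)=0$. Since $\ell_i(y)\ge\rho(y)=|y-a|$, we have $n_i=(y-a)/\rho(y)$ and $\ell_i(y)=\rho(y)$. Hence $\rho=\min_i\ell_i$ on $\Omega$, and $\mu\ge\operatorname{dist}(0,\operatorname{conv}\{n_i\})$.

Conversely, for $\bar n\in\operatorname{conv}\{n_i\}$, averaging the $\ell_i$ gives

$$\rho(z)\le|\bar n|\,|z|+O(1).\tag{S1.11}$$

Lemma S1.1(b) with $R\to\infty$ then gives $\mu\le|\bar n|$. When $\mu>0$, separation provides a unit vector $\nu$ with $\langle n_i,\nu\rangle\ge\mu$ for all $i$.

**Lemma S1.12 (forced growth).** *Let $\Omega$ be convex, and let $G$ be a power of $F$ with $p\ne0$ and $N(x)\in\overline\Omega$ throughout $\Omega$. If $G(x)=O(|x|^\beta)$ as $|x|\to\infty$, then $\beta\ge(1+1/\mu)/2$.*

*Proof.* Suppose not, and choose $\mu<m'<m$ with $2\beta<1+1/m$. By (S1.11), the function $\psi(x)=m'\sqrt{1+|x|^2}+C'$ satisfies $\psi\ge\rho$ for large $C'$. Also $|\nabla\psi|\le m'$. Choose $\tau>0$ with $(1-\tau m')/(1+\tau)>m'/m$.

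The function

$$\frac{G^2}{(\rho+\tau\psi)\,\psi^{1/m}}$$

vanishes on $A$ and tends to zero at infinity, so it attains its maximum at some $x\in\Omega$. Choose $i$ with $\ell_i(x)=\rho(x)$. Since $\ell_i\ge\rho$ on $\Omega$, the point $x$ remains a maximizer when $\rho$ is replaced by $\ell_i$. Differentiating at $x$ gives

$$2p=\frac{n_i+\tau\nabla\psi}{\rho+\tau\psi}+\frac{\nabla\psi}{m\psi}.$$

Using $\rho\le\psi$ and the choice of $\tau$,

$$\left|2p-\frac{n_i}\rho\right|\le\frac1\rho-\frac{1-\tau m'}{\rho+\tau\psi}+\frac{m'}{m\psi}<\frac1\rho.$$

Squaring gives $\rho|p|^2<\langle n_i,p\rangle$. This says that $\ell_i(N(x))<0$, a contradiction. $\square$

*Lower bound.* Suppose that $\nabla f\ne0$ and $d_{\rm ray}\le d_p\le\alpha d_{\rm ray}$ on $\Omega$. Fix $y\in\Omega$, and let $M(R)=\max_{|x-y|\le R}F(x)$.

Since $F$ has no critical point in $\Omega$, a maximizer $x$ lies on the sphere, and $\nabla F(x)$ is a positive multiple of $x-y$. Its recourse ray therefore points to $y$. By convexity $[x,y]\subset\Omega$, so $d_p\ge d_{\rm ray}\ge R$. Comparing $M(R-\delta)$ with the value of $F$ on this segment gives

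$$\limsup_{\delta\downarrow0}\frac{\log M(R)-\log M(R-\delta)}\delta\le\frac1{d_p}\le\frac1R.$$

As $M$ is continuous, $M(R)/R$ is nonincreasing. Thus $G=F^\alpha$ is $O(|x|^\alpha)$. Its step has length $d_p/\alpha\le d_{\rm ray}$, so Lemma S1.12 gives $\alpha\ge(1+1/\mu)/2$.

*Upper bound.* Let $\mu>0$, and define

$$g=\inf_i\frac{\ell_i}{\langle n_i,\nu\rangle}.$$

This function is concave, $\{g>0\}=\Omega$, and $\rho\le g\le\rho/\mu$ on $\Omega$. The gradients of its affine pieces, and hence its own gradients, lie in the disc

$$D=\{\nu+b:b\perp\nu,\ |b|\le L\},\qquad L=\sqrt{\mu^{-2}-1}.$$

Apply Lemma S1.2 with the cover by the balls $B(x_0,\delta\rho(x_0))$, and extend $F$ by zero on $A$. In the rest of this proof, constants may depend on $\mu$. At each $x\in\Omega$ we have $\nabla F(x)=v+O(\delta)$, where $v\in D$ lies in the closed convex hull of the gradients of $g$ within distance $O(\delta g(x))$ of $x$. Averaging their supergradient inequalities gives the upper estimate in

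$$g(x)-\max_{v'\in D}\langle v',w\rangle\ \le\ g(x-w)\ \le\ (1+O(\delta))\,g(x)-\langle v,w\rangle\qquad(w\in\mathbb R^d).$$

The lower estimate follows from the definition of $g$.

Take $w$ along $\nabla F(x)$, and use $|v|\ge1$ and $d_p=(1+O(\delta))\,g(x)/|v|$. This gives

$$1-O(\delta)\le\frac{d_p}{d_{\rm ray}}\le\max_{v'\in D}\frac{\langle v',v\rangle}{|v|^2}+O(\delta).$$

The maximum is at most

$$\max_{s\ge0}\frac{1+Ls}{1+s^2}=\frac{1+\sqrt{1+L^2}}2=\frac12\left(1+\frac1\mu\right).$$

Replacing $F$ by $F^{1/(1+C'\delta)}$, for a suitable $C'$, makes every step valid. Let $\delta\to0$. $\square$

Since $g(x-t\nu)=g(x)-t$, the Lipschitz rule mentioned in Section 5 is $x\mapsto x-g(x)\nu$.

### Proof of Theorem 4.1

*Lower bound.* If $\varepsilon^*\ge1/24$, the bound holds with $c\le1/24$. Otherwise Theorem 3.1(ii) gives $\Delta\le C\varepsilon\log(1/\varepsilon)$ for every $\varepsilon\in(\varepsilon^*,1/24]$. Inverting this inequality proves the claim.

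*Upper bound.* Lemma S1.2 with $g=\rho$ shows that scores exist. Since $e_f\le1$, we may assume $\Delta<1/4$.

Limits of nearest points are nearest points. Each $x_0\in\Omega$ therefore has a neighborhood inside $B(x_0,\delta\rho(x_0))$ on which all gradients of $\rho$ lie within $\delta$ of $(x_0-P(x_0))/\rho(x_0)$. Apply Lemma S1.2 to $\rho$ with this cover.

Fix $x\in\Omega$, take the corresponding $x_0$, and rescale so that $\rho(x_0)=1$. Then

$$F(x)=1+O(\delta),\qquad\nabla F(x)=v+O(\delta),$$

where $v=x_0-b$ for some $b\in\operatorname{conv}P(x_0)$, and $\mu\le|v|\le1$. Hence $d_p=1/|v|+O(\delta)$. Since $d_{\rm ray}\ge1-\delta$, the relative overshoot is at most $\Delta+O(\delta)$.

The two parts of Lemma S1.1 give

$$\rho(b)\le\inf_{R>0}\Big(\sqrt{R^2+1-|v|^2}-\mu R\Big)=\sqrt{1-|v|^2}\,\sqrt{1-\mu^2}\le2\Delta.$$

This bound is trivial if $b\in A$. Also $|T(x)-b|=1/|v|-|v|+O(\delta)$. Therefore

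$$\rho(T(x))/d_p\le(1-|v|^2)+2\Delta+O(\delta)\le4\Delta+O(\delta).$$

Let $\delta\to0$.

*Part (a).* By the general lower bound we may assume $\mu\ge1/2$. Suppose that a score has error at most $\varepsilon\in(0,1/24]$ on $\Omega$. Use $G$, $\eta$ and $k$ from the proof of Theorem 3.1, with $W=\mathbb R^d$.

Fix $y\in\Omega$, and let $x\in\Omega$ with $R=|x-y|\ge1$. Join the points $x$, $x+R\nu$, $y+R\nu$, $y$ by three segments. We have $\rho(z+t\nu)\ge\rho(z)+t/2$ for $z\in\Omega$ and $t\ge0$. On the middle segment, $\rho\ge R/2$. Lemma S1.9 therefore gives

$$k(x)\le k(y)+6\eta\left[\log\Big(1+\frac R{\rho(x)}\Big)+1+\log\Big(1+\frac R{\rho(y)}\Big)\right].$$

Since $6\eta\le1$ and $\rho(x)=O(R)$,

$$G(x)=O\big(\rho(x)e^{k(x)}\big)=O\big(R^{1+6\eta}\big).$$

By (S1.3), Lemma S1.12 applies, and $1+6\eta\ge(1+1/\mu)/2\ge1+\Delta/2$. Hence $\varepsilon\ge\Delta/48$.

*Part (b).* For small $\gamma>0$, let

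$$A=\{a(\xi):|\xi|\le\gamma\},\qquad a(\xi)=(\xi,\xi^2/2).$$

Both endpoints of the arc are nearest to $(0,1+\gamma^2/2)$. Thus $1-(1+\gamma^2)^{-1/2}\le\Delta$, and so $\Delta\ge\gamma^2/4$. We construct a score with

$$1\le d_p/d_{\rm ray}\le1+C\gamma^2/\log(1/\gamma).\tag{S1.13}$$

This suffices, because $t/\log(e/t)$ is increasing on $(0,1]$. The general lower bound then also shows that $\Delta\to0$ as $\gamma\to0$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $s_0=\gamma^{-1/3}$ and

$$\lambda(s)=\chi\left(\frac{\log s}{\log s_0}\right)+\frac2{s+s_0}.$$

We have $\lambda\ge1$ for $s\le s_0$, $\lambda\ge1/s$ for $s\ge s_0$, and $s\lambda\le s_0^2+2$ for all $s$. For small $\gamma$ and all $s>0$, it follows that

$$0<\lambda\le2,\qquad s^2\lambda\ge s-\tfrac14,\qquad\gamma s\lambda\le\tfrac18,\qquad0\le-s\lambda'\le\frac C{\log(1/\gamma)}.$$

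Define

$$R(s,\xi)=s\sqrt{1-\lambda(s)\xi^2},\qquad Q(x,s,\xi)=|x-a(\xi)|^2-R(s,\xi)^2.$$

Here $s/2\le R\le s$ and $\partial_sR>0$. For $x\in\Omega$, let $F(x)$ be the unique $s>0$ with $\min_{|\xi|\le\gamma}Q(x,s,\xi)=0$. Then $\rho\le F\le2\rho$, so $F$ extends continuously by zero to $A$.

At $s=F(x)$ we have $x_2\le s+\gamma^2/2$. Hence, for all $\xi$,

$$\partial_\xi^2Q=2+3\xi^2-2x_2+2s^2\lambda\ge\tfrac32-\gamma^2>0.$$

The minimizer $\xi$ is therefore unique at and near $(x,s)$, and $\min_\xi Q$ is $C^1$ there. By the implicit function theorem, $F$ is $C^1$ on $\Omega$, with

$$\nabla F(x)=\frac{x-a(\xi)}{R\,\partial_sR}.$$

The ray thus points at $a(\xi)$, which lies at distance $R$, and

$$\frac{d_p}R=\frac{s\,\partial_sR}R=1-\frac{s\lambda'\xi^2}{2(1-\lambda\xi^2)}.$$

It remains to check that $d_{\rm ray}=R$. Suppose that the ray met $a(\xi')$ at distance $\sigma\in(0,R)$ before $a(\xi)$. Then $|\xi'-\xi|\le\sigma$, and

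$$Q(x,s,\xi')-Q(x,s,\xi)=(R-\sigma)^2-R^2+s^2\lambda(\xi'^2-\xi^2)\le-\sigma R+2\gamma s^2\lambda\sigma\le-\frac{\sigma s}4<0.$$

This contradicts the minimality of $\xi$, and (S1.13) follows. $\square$
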